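\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Bb}{\boldsymbol{\beta}}
\newcommand{\chib}{\boldsymbol{\chi}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\hzb}{\widehat{\mathbf{z}}}
\newcommand{\hfb}{\widehat{\mathbf{f}}}
\newcommand{\hk}{\widehat{k}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Consistency of\\ Generalized Dynamic Principal Components}
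\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Smucler} proved that generalized dynamic principal components recover the common part of a dynamic factor model with mean squared error $O_P(\min(T,m)^{-1/4})$, where $T$ is the number of periods and $m$ the number of series. We give a self-contained proof that consists of one orthogonal projection, two uses of the Cauchy--Schwarz inequality and a one-line moment computation. It yields a finite-sample bound and the exponent $1/2$ in place of $1/4$, and it uses no assumption on the factor or its loadings.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large panel of time series can often be summarized by a few unobserved series and their lags. A dynamic factor model (DFM) postulates such a structure, by writing the data as a common part plus a weakly correlated idiosyncratic part; see \citet{Forni2000}, \citet{SW2002} and \citet{BaiNg2002}. Dynamic principal components, which go back to \citet{Brillinger}, look for the structure by minimizing a reconstruction error. In the generalized dynamic principal components (GDPC) of \citet{PenaYohai2016}, the minimization runs over all candidate series, whether or not they are linear in the data.

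\citet{Smucler} connected the two approaches by showing that the GDPC reconstruction is consistent for the common part of a DFM. \citet{Khoo} later applied this theorem to functional time series. Smucler's proof bounds the spectral norms of the noise, the factors, the loadings, the data and the reconstruction. It then uses the singular value decomposition to control a supremum over a ball of low-rank matrices.

Shorter arguments are known for neighbouring problems. For ordinary principal components, \citet{BaiNg2020} start from the eigenvector equation and \citet{Barigozzi} gives a brief proof by Weyl's inequality. Both need the estimator to be a truncated singular value decomposition of the data, which a GDPC reconstruction with lags in general is not. The argument of \citet[Theorem 5]{BSW} for reduced rank regression does carry over. Joined to Smucler's bound on the spectral norm of the noise, it gives the simplest proof we know how to extract from earlier work, and already gives the exponent $1/2$. It still passes through singular values, the duality of the nuclear and spectral norms, and a comparison of each of these norms with a Frobenius norm.

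In this note we remove those steps. We project the noise on the column space of the estimation error, and so bound the error directly by the inner products of the idiosyncratic vectors, which are the quantities that the assumptions control. The proof uses only the Frobenius norm and involves no eigenvalue or singular value.

The individual devices are not ours. Comparing the fit with the truth is the usual first step for least squares, and is taken by both \citet{BSW} and \citet{Smucler}. Projections on the joint span of true and estimated factors appear in \citet{MoonWeidner}. Eliminating a data-dependent direction or projection by the Cauchy--Schwarz inequality is a device of \citet{SW2002} and \citet[Lemma A.1]{Bai2009}. The moment computation is standard; compare Lemma 1 of \citet{Smucler} and Lemma 1 of \citet{BaiNg2020}. Our contribution is to combine them so that nothing else is needed.

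Section \ref{sec:gdpc} defines the estimator, Section \ref{sec:cons} gives the assumptions and the results, and Section \ref{sec:conclu} concludes. The proofs are in the appendix, Section \ref{sec:proofs}.

\section{Generalized dynamic principal components}
\label{sec:gdpc}

The data are vectors $\zb_t=(z_{t,1},\dots,z_{t,m})'$, $t=1,\dots,T$, with $T\geq 2$. Fix a number of lags $\hk\geq 0$. A \emph{reconstruction} is any array of the form
\begin{equation}
\label{eq:recon}
y_{t,j}=\alpha_j+\sum_{h=0}^{\hk}\theta_{h,j}\,g_{t-h},\qquad 1\leq t\leq T,\quad 1\leq j\leq m,
\end{equation}
where the intercepts $\alpha_j$, the loadings $\theta_{h,j}$ and the series $\gb=(g_{1-\hk},\dots,g_T)'$ are arbitrary. The GDPC reconstruction $\hzb_1,\dots,\hzb_T$ is one that minimizes $\sum_{t,j}(z_{t,j}-y_{t,j})^2$, and the corresponding series $\gb$ is the first GDPC, denoted by $\hfb$.

\citet{PenaYohai2016} normalize $\hfb$ to have sample mean zero and sample variance one. This does not change the set of reconstructions: every $\gb$ is a constant plus a multiple (possibly zero) of a normalized series, and these two numbers can be absorbed in the intercepts and loadings. As in \citet{Smucler}, we take a minimizer as given, and we understand it to be a measurable function of the data.

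\section{Consistency in the dynamic factor model}
\label{sec:cons}

Let the data be part of an array $\{z_{t,j}:t\in\mathbb{Z},\,j\in\mathbb{N}\}$ generated by one factor $f_t$ acting with $k$ lags:
\begin{equation}
\label{eq:model}
z_{t,j}=\chi_{t,j}+e_{t,j},\qquad \chi_{t,j}=\sum_{h=0}^{k}\beta_{h,j}f_{t-h}.
\end{equation}
Write $\chib_t=(\chi_{t,1},\dots,\chi_{t,m})'$ for the common part and $\eb_t=(e_{t,1},\dots,e_{t,m})'$ for the idiosyncratic part. Put $\fb_t=(f_t,\dots,f_{t-k})'$ and $\Bb=(\beta_{h,j})\in\mathbb{R}^{(k+1)\times m}$. We wish to bound
\[
R_{T,m}=\frac{1}{Tm}\sum_{t=1}^{T}\Vert\chib_t-\hzb_t\Vert^2 .
\]
The serial and the cross-sectional dependence of the idiosyncratic part are measured by
\[
a_m=\sup_{t\in\mathbb{Z}}\sum_{s\in\mathbb{Z}}\left(\frac{\mathbb{E}\,\eb_t'\eb_s}{m}\right)^2,
\qquad
b_m=\sup_{t,s\in\mathbb{Z}}\frac1m\sum_{i,j=1}^{m}\left\vert\cov(e_{t,i}e_{s,i},\,e_{t,j}e_{s,j})\right\vert ,
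\]
each taken to be infinite if the moments in it do not exist. When $\eb_t$ is second-order stationary, the sum defining $a_m$ does not depend on $t$. The hypotheses of \citet{Smucler} can therefore be written as follows.

\begin{condition}
\label{cond:one}
\leavevmode
\begin{itemize}
\item[(a)] For every $m$, both $\chib_t$ and $\eb_t$ are centred and second-order stationary, and admit spectral densities.
\item[(b)] The process $\fb_t$ is second-order stationary and, at each $t$, uncorrelated with $\eb_t$.
\item[(c)] As $m$ grows, the $(k+1)$-th largest eigenvalue of the covariance matrix of $\chib_t$ is unbounded, while the largest eigenvalue of that of $\eb_t$ is bounded.
\end{itemize}
\end{condition}

\begin{condition}
\label{cond:two}
\leavevmode
\begin{itemize}
\item[(a)] $\Bb\Bb'/m$ converges to the identity matrix.
\item[(b)] $\limsup_m a_m<\infty$.
\item[(c)] $\limsup_m b_m<\infty$.
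\end{itemize}
\end{condition}

The main theorem of \citet{Smucler} is the last assertion below, in the case $\hk=k$.

\begin{theorem}
\label{theo:main}
In model \eqref{eq:model}, for all $T\geq2$, $m\geq1$ and $\hk\geq k$,
\begin{equation}
\label{eq:main}
\mathbb{E}\,R_{T,m}^2\leq 16\,(k+\hk+3)\left(\frac{a_m}{T}+\frac{b_m}{m}\right).
\end{equation}
Hence, if Conditions \ref{cond:one} and \ref{cond:two} hold, $\hk\geq k$ is fixed and $T,m\to\infty$ at any relative speed, then $R_{T,m}=O_P\left(\min(T,m)^{-1/2}\right)$. In particular,
\[
R_{T,m}=O_P\left(\frac{1}{\min(T^{1/4},m^{1/4})}\right).
\]
\end{theorem}

The next result, which plays no part in the proof of Theorem \ref{theo:main}, shows that no other argument could give a larger exponent under the same conditions.

\begin{proposition}
\label{prop:sharp}
For every $c>1/2$ there is a model satisfying Conditions \ref{cond:one} and \ref{cond:two} in which, with $\hk=k$, we have $T^{c}R_{T,T}\to\infty$ in probability.
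\end{proposition}

\section{Conclusions}
\label{sec:conclu}

The consistency of GDPC follows from two properties of the reconstruction: it fits the data at least as well as the common part does, and it differs from the common part by a matrix of small rank. The proof uses nothing else about the estimator, so \eqref{eq:main} also covers the output of any algorithm that returns a reconstruction with the first property.

The bound does not involve the distribution of the factor or the size of the loadings. As long as $a_m$ and $b_m$ stay bounded, the factor may have a unit root or a trend, and the number of lags may be overstated and may grow, provided that $k\leq\hk=o(\min(T,m))$. This answers the question of \citet{Smucler} about non-stationary models in the case where the non-stationarity lies in the factor. Integrated idiosyncratic parts are not covered.

\section{Appendix}
\label{sec:proofs}

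For matrices of equal size, let $\langle\mathbf{A},\mathbf{B}\rangle=\Tr(\mathbf{A}'\mathbf{B})$ be the entrywise inner product and let $\Vert\mathbf{A}\Vert_F^2=\langle\mathbf{A},\mathbf{A}\rangle$. Let $\Db$ and $\Eb$ be the $T\times m$ matrices whose $t$-th rows are $(\hzb_t-\chib_t)'$ and $\eb_t'$. Then $R_{T,m}=\Vert\Db\Vert_F^2/(Tm)$, and $\Eb-\Db$ is the matrix of GDPC residuals. Put $d=k+\hk+3$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
The columns of $\Db$ lie in the span of $d$ vectors of $\mathbb{R}^T$: the vector of ones, the $k+1$ shifts of the factor and the $\hk+1$ shifts of $\hfb$. So the orthogonal projection $\Pb$ on the column space of $\Db$ satisfies $\Pb\Db=\Db$ and $\Vert\Pb\Vert_F^2=\Tr\Pb=\rank\Db\leq d$.

The common part is itself of the form \eqref{eq:recon}, with zero intercepts and zero loadings on any extra lags. Minimality thus gives $\Vert\Eb-\Db\Vert_F^2\leq\Vert\Eb\Vert_F^2$. Expanding the square and applying the Cauchy--Schwarz inequality,
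\[
\Vert\Db\Vert_F^2\leq2\langle\Db,\Eb\rangle=2\langle\Db,\Pb\Eb\rangle\leq2\Vert\Db\Vert_F\Vert\Pb\Eb\Vert_F .
\]
Hence $\Vert\Db\Vert_F\leq2\Vert\Pb\Eb\Vert_F$. Since $\Pb'\Pb=\Pb$, a second use of Cauchy--Schwarz gives
\begin{equation}
\label{eq:key}
\Vert\Db\Vert_F^4\leq16\Vert\Pb\Eb\Vert_F^4=16\langle\Pb,\Eb\Eb'\rangle^2\leq16d\,\Vert\Eb\Eb'\Vert_F^2=16d\sum_{t,s=1}^{T}(\eb_t'\eb_s)^2 .
\end{equation}
This holds for every realization, so the dependence of $\Pb$ on the data is immaterial. Finally, $\var(\eb_t'\eb_s)=\sum_{i,j}\cov(e_{t,i}e_{s,i},e_{t,j}e_{s,j})\leq mb_m$, and so
\[
\mathbb{E}\sum_{t,s=1}^{T}(\eb_t'\eb_s)^2=\sum_{t,s=1}^{T}\left[(\mathbb{E}\,\eb_t'\eb_s)^2+\var(\eb_t'\eb_s)\right]\leq Tm^2a_m+T^2m\,b_m .
\]
Taking expectations in \eqref{eq:key} and dividing by $(Tm)^2$ proves \eqref{eq:main}. Under Condition \ref{cond:two}, $a_m$ and $b_m$ are bounded for large $m$, and the rates follow from Markov's inequality.
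\end{proof}

For comparison, the route through \citet{BSW} described in Section \ref{sec:intro} needs the same rank count, minimality and moment computation. Between them it uses the three inequalities
\[
\langle\Db,\Eb\rangle\leq\Vert\Db\Vert_{*}\Vert\Eb\Vert_{\mathrm{op}},\qquad
\Vert\Db\Vert_{*}\leq\sqrt{d}\,\Vert\Db\Vert_F,\qquad
\Vert\Eb\Vert_{\mathrm{op}}^2\leq\Vert\Eb\Eb'\Vert_F
\]
for the nuclear norm $\Vert\cdot\Vert_{*}$ and the spectral norm $\Vert\cdot\Vert_{\mathrm{op}}$, and it arrives at a weaker form of \eqref{eq:key}, with $d^2$ in place of $d$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose $\gamma\in(1/2,c)$ and let $\rho(u)=(1+\vert u\vert)^{-\gamma}$. We have $\rho(u)=\mathbb{E}\exp(-X\vert u\vert)$ for $X$ with the $\mathrm{Gamma}(\gamma,1)$ distribution, so $\rho$ is a mixture of AR(1) autocorrelations and is itself an autocovariance. It is square summable, and therefore has a spectral density. Let the series $(e_{t,j})_t$, $j\in\mathbb{N}$, be independent, centred and Gaussian with autocovariance $\rho$. Take $k=0$ and $\beta_{0,j}=1$, and let the $f_t$ be i.i.d.\ standard normal and independent of the $e_{t,j}$. The covariance matrix of $\chib_t$ has largest eigenvalue $m$ and that of $\eb_t$ is the identity. Also $\Bb\Bb'/m=1$, $a_m=\sum_u\rho(u)^2$ and $b_m=\sup_u(1+\rho(u)^2)=2$. Both conditions therefore hold.

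Because the intercepts are optimal, each column of $\Eb-\Db$ sums to zero. The $j$-th column of $\Db$ thus has mean $\bar e_j=T^{-1}\sum_{t=1}^Te_{t,j}$, which gives $R_{T,m}\geq m^{-1}\sum_{j=1}^m\bar e_j^{\,2}$. The $\bar e_j$ are i.i.d.\ centred normal variables with variance $T^{-2}\sum_{t,s=1}^T\rho(t-s)\geq T^{-\gamma}$. Hence $T^cR_{T,T}\geq T^{c-\gamma}\,W_T/T$, where $W_T$ is chi-squared with $T$ degrees of freedom. As $W_T/T\to1$ in probability, the claim follows.
\end{proof}

\end{document}
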